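# The Optimal Stationary Misprediction Rate of Differentially Private Saturating Counters under Adaptive Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Saturating counters in shared branch predictors leak the branch directions of a victim process. Chi et al. recently gave a probabilistic saturating counter (PSC) with pure differential privacy (DP) against one Prime+Probe attack, assuming that the victim finds the counter in a strong state. They left adaptive and repeated attacks open. In this paper, we consider attackers that see every prediction, choose all other inputs adaptively, and run the victim up to $K$ times. For independent branches taken with probability $t=1-s$, we determine the infimum of the stationary misprediction rate, averaged over the biases $t$ and $1-t$, among all $(\varepsilon,0)$-DP probabilistic Moore machines with $N\ge3$ states. For every $\varepsilon>0$ it equals

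$$\frac{t+s\Lambda}{1+\Lambda},\qquad\text{where}\quad \Lambda=\Big(\frac ts\Big)^{N-2}\,\frac{e^{\varepsilon/K}t+s}{t+e^{\varepsilon/K}s}.$$

We synthesize counters that are private from every initial state and approach this rate uniformly in $t$. For $t\notin\{0,\frac12,1\}$, the rate is strictly below that of the PSC of Chi et al. of the same size, and below that of every non-private machine with $N-1$ states. The synthesized counters pay for this accuracy by adapting more slowly.

## 1 Introduction

A branch predictor keeps a small saturating counter for each branch that it tracks. When processes share the predictor, these counters become a side channel. In a Prime+Probe attack, the attacker drives a counter to a known state, lets the victim execute a branch, and recovers its direction from later predictions [9]. Zhao et al. [17] proposed probabilistic saturating counters (PSCs), which skip updates at random, as a defense.

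Chi et al. [6] analyzed PSCs through differential privacy (DP). Their *enhanced PSC* perturbs the input with probability $p\le\frac12$ in its two strong states. Their main theorem gives $(\ln\frac{1-p}{p},0)$-DP for one Prime+Probe attack, provided that the counter is in the strongly taken state when the victim runs. They then choose $p$ to minimize the stationary misprediction rate within this family. They list adaptive and repeated attacks as future work, and their optimization does not consider other transition structures.

In this paper, we solve the synthesis problem over all transition structures, for adaptive attackers that see every prediction and run the victim at most $K$ times. As in [6], utility is the stationary misprediction rate on independent branches, taken with probability $t=1-s$. Our results are easiest to compare through the *odds* that a symmetric $k$-bit counter, $k\ge2$, predicts the likelier direction when $\frac12<t<1$. For the enhanced PSC these odds are at most $(t/s)^{2^{k-1}}$. We show that their supremum under $(\varepsilon,0)$-DP, for any $\varepsilon>0$, is

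$$\Big(\frac ts\Big)^{2^k-2}\,\frac{e^{\varepsilon/K}t+s}{t+e^{\varepsilon/K}s}.$$

Without privacy the supremum is $(t/s)^{2^k-1}$ [11]. Thus privacy weakens exactly one of the $2^k-1$ factors.

Our contributions are: (i) a proof that the enhanced PSC has no pure DP guarantee once the priming phase is modeled (Prop. 1); (ii) a *layered PSC* with pure DP against adaptive and repeated attacks from every initial state (Thm. 1); (iii) its stationary misprediction rate, with an explicit error bound (Thm. 2); and (iv) a matching lower bound for all probabilistic Moore machines (Thm. 3), which gives the exact privacy-utility trade-off (Thm. 4). We also determine the optimum under approximate DP and under the fixed-state assumption of [6] (Prop. 3). All optima are infima of stationary rates. We do not claim optimal convergence speed.

*Related work.* Besides [6] and its precursor [14], the closest work is that of Hellman and Cover [11], who found the optimal error of finite-memory hypothesis tests without privacy; see [3] for a survey and [15] for adversarial samples. We borrow their device of end states that are rarely left. Leighton and Rivest [13] used the Markov chain tree theorem for finite-memory lower bounds, and Owen and Horowitz [16] used it to bound the sensitivity of steady states. Our lower bound combines this method with the last-exit tree of Anantharam and Tsoucas [1]. The new step is that the most recent change of prediction is always an edge of that tree, so DP constrains one of its edges.

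Our privacy notion is a form of DP under continual observation [8]. It is known that pure DP in that setting carries over to adaptive inputs [7]. The construction uses randomized response [18] and the random skipping of [17]. Its intuition is related to privacy amplification by subsampling [12] and by random check-ins [2], and to the inherent privacy of approximate counters [4]. Space lower bounds for other private tasks appear in [5,10].

## 2 Preliminaries

In this section, we define counters, attacks and privacy. Inputs and predictions lie in $\{\mathrm T,\mathrm{NT}\}$ (taken and not taken), and $\neg y$ is the direction opposite to $y$.

### 2.1 Counters and their misprediction rates

**Definition 1.** A *probabilistic Moore machine* consists of a finite state set, an initial distribution $\iota$, stochastic matrices $P_{\mathrm T}$ and $P_{\mathrm{NT}}$, and a prediction $O(i)\in\{\mathrm T,\mathrm{NT}\}$ for each state $i$. On input $x$ it moves according to $P_x$. The input is a *hit* if it equals the current prediction and a *miss* otherwise.

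Let the inputs be independent and equal to $\mathrm T$ with probability $t$, and put $s=1-t$. The state is then a Markov chain with matrix $M=tP_{\mathrm T}+sP_{\mathrm{NT}}$. Let $\varphi(t)$ be the long-run average probability of predicting $\mathrm T$, starting from $\iota$. The *stationary misprediction rate* and its *balanced* version are

$$r(t)=s\,\varphi(t)+t\,(1-\varphi(t)),\qquad \bar r(t)=\tfrac12\big(r(t)+r(1-t)\big).$$

The two coincide for counters that treat both directions symmetrically, such as those of [6]. A lower bound for arbitrary machines needs such balancing, because a constant prediction is optimal when $t$ is known.

For $a\in[0,1]$ we write

$$t_a=(1-a)t+as,\qquad s_a=1-t_a$$

for the input probabilities after each input is inverted with probability $a$.

### 2.2 Adaptive and repeated attacks

Prime+Probe supplies a number of inputs $\mathrm T$, lets the victim supply its secret direction $v$, and then supplies $\mathrm{NT}$ repeatedly. It returns the number $c$ of probes that miss before the first hit. We allow any strategy.

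**Definition 2.** A *$K$-attack* runs for an arbitrary fixed number of steps. The attacker sees the current prediction at the start and after every step. At each step, based on the predictions so far and its own coins, it either supplies an input or lets the victim supply $v$. It does the latter at most $K$ times. Its *view* consists of its coins and all the predictions.

The attacker sees neither the internal state nor whether the victim's input was a hit.

### 2.3 Differential privacy

**Definition 3.** A machine is *$(\varepsilon,\delta)$-DP against $K$-attacks* if, for every $K$-attack, every set $Z$ of views and each direction $y$,

$$\Pr[Z\mid v=y]\le e^{\varepsilon}\Pr[Z\mid v=\neg y]+\delta .$$

The guarantee is *pure* if $\delta=0$.

The guarantee of [6] is the following special case, which we call the *fixed-state model*. The machine starts in a designated state predicting $\mathrm T$, the victim executes once and immediately, and the attacker observes $c$.

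## 3 Security Analysis of the Enhanced PSC

In this section, we recall the design of [6] and show that its guarantee depends on the fixed-state assumption.

The enhanced $k$-bit PSC has one half for each prediction. Each half has positions $0,\dots,n-1$, where $n=2^{k-1}$ and position $0$ is the strong state. From position $0$, the counter moves to position $1$ with probability $mp$ on a hit and $m(1-p)$ on a miss. From position $i\ge1$, it moves with probability $m$, to $i-1$ on a hit and to $i+1$ on a miss. Position $n$ stands for the strong state of the other half. The case $p=0$ is the PSC of [17], and $p=0$, $m=1$ is the deterministic counter.

Since a hit can move the counter out of its strong state, priming does not keep it there.

**Proposition 1.** Let $k\ge2$, $0<p\le\frac12$ and $0<m\le1$. Start the enhanced PSC in the strongly taken state and run Prime+Probe with $\ell\ge1$ priming steps. Then

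$$\Pr[c=n-2\mid v=\mathrm T]=0,\qquad \Pr[c=n-2\mid v=\mathrm{NT}]=\frac{p\,m^{n-1}}{1+p}\big(1-(1-m-mp)^\ell\big)>0 .$$

Hence the counter is not $(\varepsilon,0)$-DP against $1$-attacks for any finite $\varepsilon$.

*Proof.* On inputs $\mathrm T$ the counter stays in positions $0$ and $1$. The probability $\omega_\ell$ of position $1$ satisfies $\omega_0=0$ and $\omega_{\ell+1}=mp(1-\omega_\ell)+(1-m)\omega_\ell$. Therefore $\omega_\ell=\frac p{1+p}(1-(1-m-mp)^\ell)$.

If $v=\mathrm T$, at least $n-1$ probes miss. If $v=\mathrm{NT}$, then $c=n-2$ exactly when priming ends in position $1$ and each of the next $n-1$ steps moves the counter. ∎

For the 2-bit setting $(m,p)=(0.5,0.1)$ suggested in [6], long priming thus forces $\delta\ge1/22$. This does not contradict the theorem of [6], which is stated in the fixed-state model. It shows why we want a guarantee that holds from every state.

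## 4 Layered PSC Model and Parameter Synthesis

A counter makes two kinds of moves. A change of prediction is visible and needs full randomized response. A change of confidence is hidden, and if it is rare, the attacker cannot tell at which step it occurred. Our design exploits this by giving hidden moves much less noise.

### 4.1 The layered PSC model

**Definition 4.** Let $N\ge3$, $0<\rho\le p<\frac12$, $0<\kappa\le1$ and $0<m\le\frac12$. Put $h_{\mathrm T}=n=\lceil N/2\rceil$ and $h_{\mathrm{NT}}=\lfloor N/2\rfloor$. The *layered PSC* has the $N$ states $(y,i)$ with $1\le i\le h_y$. State $(y,i)$ predicts $y$, and $i$ is its *level*. In the half $y$, let $w_i=1$ for $i<h_y$ and $w_{h_y}=\kappa$. Set

$$(a,b)=(1-\rho,\ p)\ \text{ on a hit},\qquad (a,b)=(\rho,\ 1-p)\ \text{ on a miss}.$$

From $(y,i)$ the counter moves as follows, and otherwise stays where it is.

| Move | Target | Probability |
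|---|---|---|
| up, if $i<h_y$ | $(y,i+1)$ | $m\,a$ |
| down, if $i>1$ | $(y,i-1)$ | $m\,w_i\,(1-a)$ |
| flip | $(\neg y,1)$ | $m\,w_i\,\rho^{i-1}\,b$ |

The total probability of moving is at most $m(a+b)$ at level $1$ and at most $m(1+\rho)$ elsewhere. In both cases it is at most $3m/2$, so the machine is well defined. For $N=2^k$ it is a symmetric $k$-bit counter.

Here $p$ is the noise on visible moves and $\rho$ is the noise on hidden moves. The factor $\kappa$ concentrates the stationary distribution on the top levels, as in [11]. A flip is possible from every level, which removes the impossible observation behind Prop. 1.

**Theorem 1.** Let $\gamma=\frac{1-p}{p}$, and suppose that

$$m\le\frac{(\gamma-1)\,\rho}{2(n-1)}.\tag{1}$$

Then, for every initial distribution and every $K\ge1$, the layered PSC is $(K\ln\gamma,0)$-DP against $K$-attacks.

The proof is in Appendix B.1. For $K=1$, the privacy level is the same function of $p$ as in [6], but it now covers all initial states and all attacker strategies. The level does not depend on $\rho$, so the hidden noise can be made arbitrarily small by reducing $m$.

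The idea is that the probability of any future observation varies by a bounded factor between adjacent levels, however long the observation is. One hidden move of probability $O(m)$ then has little effect on it.

### 4.2 The stationary misprediction rate

For $0\le p<\frac12$, define

$$\Lambda_p(t)=\Big(\frac ts\Big)^{N-2}\frac{t_p}{s_p},\qquad r^*_{N,p}(t)=s+\frac{t-s}{1+\Lambda_p(t)}=\frac{s\,t^{N-2}t_p+t\,s^{N-2}s_p}{t^{N-2}t_p+s^{N-2}s_p}.$$

The last expression is defined on all of $[0,1]$ and is invariant under $t\mapsto1-t$. The case $p=0$ is the non-private optimum of Hellman and Cover.

**Theorem 2.** The stationary misprediction rate of the layered PSC does not depend on $m$. For all $t\in[0,1]$, it satisfies

$$r(t)\le r^*_{N,p}(t)+N(18\rho+2\kappa).$$

Appendix A contains the calculation. For the 2-bit counter it gives the closed form

$$r(t)=\frac{s\,U(t)+t\,U(1-t)}{U(t)+U(1-t)},\qquad U(t)=\frac{t_\rho+\kappa(s_\rho+\rho s_p)}{s_p\,(s_\rho+\rho s_p+\rho t_\rho)}.\tag{2}$$

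### 4.3 The exact privacy-utility trade-off

We next show that no other design does better. We make no assumption on the transition structure. In particular, the machine may be reducible, periodic or asymmetric, and it need only be private from its own initial distribution.

**Theorem 3.** Let $N\ge3$, $K\ge1$, $\varepsilon>0$ and $p=1/(1+e^{\varepsilon/K})$. Suppose that a probabilistic Moore machine with at most $N$ states is $(\varepsilon,0)$-DP against $K$-attacks. Then, for all $0<t'<t<1$,

$$\varphi(t)\,(1-\varphi(t'))\le\frac{\Lambda_p(t)}{\Lambda_p(t')}\,\varphi(t')\,(1-\varphi(t)).\tag{3}$$

Consequently $\bar r(t)\ge r^*_{N,p}(t)$ for all $t\in(0,1)$.

The proof is in Appendix B.2. Stationary probabilities are sums over spanning trees, and each of the $N-1$ edges of a tree contributes at most one factor $t/s$ to the odds. When the tree is read off the past of the chain, one edge is the latest change of prediction. The attacker can see that change, so this edge contributes at most $t_p/s_p$.

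Together, the three theorems solve the synthesis problem.

**Theorem 4.** Let $N\ge3$, $K\ge1$, $\varepsilon>0$ and $p=1/(1+e^{\varepsilon/K})$. For every $t\in(0,1)$, the infimum of $\bar r(t)$ over all $N$-state probabilistic Moore machines that are $(\varepsilon,0)$-DP against $K$-attacks is $r^*_{N,p}(t)$.

Moreover, for any $\eta>0$, the layered PSC with

$$\rho=\kappa=\min\Big\{p,\frac{\eta}{20N}\Big\},\qquad m=\frac{(e^{\varepsilon/K}-1)\rho}{2(n-1)}$$

has this guarantee from every initial state, and satisfies $r(t)\le r^*_{N,p}(t)+\eta$ for all $t\in[0,1]$.

*Proof.* Here $\gamma=e^{\varepsilon/K}$ and $(\gamma-1)\rho\le1-2p$. Thus $m<\frac12$ and (1) holds. Theorems 1 and 2 give the second claim, and hence the upper bound on the infimum. Theorem 3 gives the lower bound. ∎

*The cost of privacy.* For $\frac12<t<1$ we have $(t/s)^{N-2}<\Lambda_p(t)<(t/s)^{N-1}$, and so

$$r^*_{N,0}(t)<r^*_{N,p}(t)<r^*_{N-1,0}(t).$$

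In terms of the stationary rate, pure DP therefore always costs something, but less than one state. This holds for every $\varepsilon>0$ and every fixed $K$.

*Comparison with the enhanced PSC.* The stronger guarantee also comes with strictly better stationary accuracy.

**Proposition 2.** Let $N=2^k$ with $k\ge2$. Every enhanced $k$-bit PSC with $m\in(0,1]$ and $p\in[0,1]$ satisfies

$$\frac{\varphi(t)}{1-\varphi(t)}\le\Big(\frac ts\Big)^{N/2}\qquad\text{for }\tfrac12<t<1.$$

Consequently, for all $\varepsilon>0$, $K\ge1$ and compact $I\subset(0,1)\setminus\{\frac12\}$, some $k$-bit layered PSC is $(\varepsilon,0)$-DP against $K$-attacks and has a strictly smaller stationary misprediction rate on $I$ than all these counters.

*Proof.* Let $\lambda=t/s>1$. Let $d_i/m$ and $d_i'/m$ be the expected times to go from position $i$ to position $i+1$ in the taken and not-taken halves, respectively. Then $d_0=1/s_p\le1/s$ and $d'_0=1/t_p\ge1/t$. For $i\ge1$, conditioning on the first move gives $sd_i=1+td_{i-1}$ and $td'_i=1+sd'_{i-1}$. By induction,

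$$d_i\le\frac1s\sum_{j=0}^i\lambda^j,\qquad d'_i\ge\frac1t\sum_{j=0}^i\lambda^{-j}.$$

Hence $d_i\le\lambda^{i+1}d'_i$. Each half is always entered at position $0$, so the odds equal $\sum_{i<n}d_i/\sum_{i<n}d'_i\le\lambda^{N/2}$.

Since $N/2\le N-2$, this bound is strictly below the optimal odds in Thm. 4. The resulting gap in misprediction rates is continuous in $t$ and, by symmetry, positive on $I$. Choose $\eta$ smaller than its minimum on $I$. ∎

### 4.4 Weaker guarantees

The weakened factor $t_p/s_p$ disappears if we allow $\delta>0$ or return to the fixed-state model.

**Proposition 3.** Let $N\ge3$ and $t\in(0,1)$. The infimum of $\bar r(t)$ over $N$-state machines equals the non-private optimum $r^*_{N,0}(t)$ under either of the following requirements:

(a) $(\varepsilon,\delta)$-DP against $K$-attacks, for any $\varepsilon\ge0$, $\delta>0$ and $K\ge1$;

(b) $(\varepsilon,0)$-DP in the fixed-state model, for any $\varepsilon>0$.

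The proof is in Appendix B.3. Part (a) is a simple consequence of rare updates. Part (b) solves the synthesis problem of [6] over all machines, in the attack model of that paper.

## 5 Numerical Evaluation

In this section, we check that moderate parameters already improve on existing 2-bit counters. We take $\rho=1/16$ and $\kappa=1/4$. For $\varepsilon=\ln9$ we use $(p,m)=(1/10,1/4)$, and for $\varepsilon=\ln3$ we use $(p,m)=(1/4,1/16)$. Both choices satisfy (1).

**Table 1.** Stationary misprediction rates of 2-bit counters for $K=1$. The first three rate columns are from [6]; RR is randomized response applied to every input of the deterministic counter. The layered column is computed from (2).

| $\varepsilon$ | $t$ | Deterministic | RR | Enhanced PSC | Layered PSC | Optimum $r^*_{4,p}$ |
|---|---|---|---|---|---|---|
| $\ln 9$ | 0.9 | 0.117 | 0.155 | 0.129 | 0.117 | 0.102 |
| $\ln 9$ | 0.8 | 0.251 | 0.287 | 0.265 | 0.238 | 0.213 |
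| $\ln 9$ | 0.7 | 0.377 | 0.399 | 0.386 | 0.361 | 0.335 |
| $\ln 3$ | 0.9 | 0.117 | 0.255 | 0.147 | 0.134 | 0.104 |
| $\ln 3$ | 0.8 | 0.251 | 0.357 | 0.285 | 0.258 | 0.220 |
| $\ln 3$ | 0.7 | 0.377 | 0.435 | 0.399 | 0.376 | 0.344 |

The layered PSC is more accurate than both RR and the enhanced PSC in every row. Of the three earlier designs, only RR has pure DP against adaptive attacks.

The price is slower adaptation. Starting at the top level and receiving only misses, our two counters flip after about 21 and 90 steps in expectation. The corresponding enhanced PSCs with $m=0.5$ need about 4.2 and 4.7 steps. The delay grows without bound as $\eta\to0$ in Thm. 4. We have not run processor simulations, and Table 1 does not predict performance on workloads whose bias changes quickly.

## 6 Conclusion

We determined the optimal balanced stationary misprediction rate of $N$-state counters on independent branches, under pure DP against adaptive attackers that see every prediction and run the victim at most $K$ times. Layered PSCs approach this optimum and are private from every initial state. As in [6], the guarantees concern a single counter. It remains open to find the optimum under a bound on adaptation time, and to treat predictors built from several interacting tables.

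## A Calculation of the Stationary Misprediction Rate

*Proof of Theorem 2.* For every $t\in[0,1]$, the chain of the layered PSC is irreducible. Let $\mu$ be its stationary distribution.

Fix a half $y$ of height $h=h_y$. Let $\tau$ be the hit probability in this half and $\sigma=1-\tau$, and define $\tau_a,\sigma_a$ like $t_a,s_a$. The up, down and flip probabilities at level $i$ are $m\tau_\rho$, $mw_i\sigma_\rho$ and $mw_i\rho^{i-1}\sigma_p$. Put

$$\nu_i=w_i\,\mu(y,i),\qquad \Phi_i=\sum_{j=i}^h\rho^{j-i}\nu_j .$$

For $1\le i<h$, the set of levels above $i$ is entered only by an up move from level $i$. Equating the flows into and out of this set gives

$$\tau_\rho\,\nu_i=\sigma_\rho\,\nu_{i+1}+\sigma_p\,\rho^i\,\Phi_{i+1}.\tag{4}$$

These equations determine $\nu$ up to scale, by recursion downward from $\nu_h$. So the ratio

$$U_h(\tau)=\frac{\nu_h+\kappa\sum_{i<h}\nu_i}{\sigma_p\,\Phi_1}$$

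is determined by (4) and does not depend on $m$. Its numerator is $\kappa$ times the mass of the half. Its denominator is $1/m$ times the flow out of the half, which is the same for both halves. Therefore

$$\frac{\varphi(t)}{1-\varphi(t)}=\frac{U_{h_{\mathrm T}}(t)}{U_{h_{\mathrm{NT}}}(s)}.\tag{5}$$

For $h=2$, equation (4) reads $\nu_1/\nu_2=(\sigma_\rho+\rho\sigma_p)/\tau_\rho$, which gives (2).

Now let $t\ge\frac12$, $h=h_{\mathrm T}$ and $h'=h_{\mathrm{NT}}$. The case $t\le\frac12$ is the same with the halves exchanged. Put $\zeta=(s_\rho+2\rho)/t_\rho$.

In the taken half, (4) gives $t_\rho\nu_i\le(s_\rho+\rho)\Phi_{i+1}$. Hence $\Phi_i=\nu_i+\rho\Phi_{i+1}\le\zeta\Phi_{i+1}$. As $\Phi_h=\nu_h$, we get

$$U_h(t)\ge\frac{1}{s_p\,\zeta^{h-1}}.$$

In the not-taken half, (4) gives $\nu_{i+1}\le(s_\rho/t_\rho)\nu_i$, where $s_\rho/t_\rho\le\min\{1,\zeta\}$. As $\Phi_1\ge\nu_1$, we get

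$$U_{h'}(s)\le\frac{\zeta^{h'-1}+\kappa(h'-1)}{t_p}.$$

Substituting both bounds into (5) yields

$$\frac{1-\varphi(t)}{\varphi(t)}\le\frac{s_p}{t_p}\Big(\zeta^{N-2}+\kappa(h'-1)\zeta^{h-1}\Big).$$

We may assume $\rho\le1/(6N)$, since otherwise the claimed bound exceeds $1$. Because $t_\rho\ge\frac12$,

$$0\le\zeta-\frac st=\frac{\rho(t-s)}{t\,t_\rho}+\frac{2\rho}{t_\rho}\le6\rho .$$

Thus $\zeta\le1+1/N$, and $\zeta^j<3$ for $0\le j\le N$. The mean value theorem gives $\zeta^{N-2}\le(s/t)^{N-2}+18N\rho$. Using $s_p\le t_p$ and $h'-1\le N/2$, we obtain

$$\frac{1-\varphi(t)}{\varphi(t)}\le\frac1{\Lambda_p(t)}+N(18\rho+2\kappa),$$

where $1/\Lambda_p(1)=0$. The map $x\mapsto x/(1+x)$ is increasing and $1$-Lipschitz on $[0,\infty)$, so

$$1-\varphi(t)\le\frac1{1+\Lambda_p(t)}+N(18\rho+2\kappa).$$

The theorem follows from $r(t)=s+(t-s)(1-\varphi(t))$. ∎

## B Proofs of Privacy and Optimality

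### B.1 Privacy of the layered PSC

Throughout this subsection, $A=2/\rho\ge4$.

**Lemma 1.** Let $R$ be a nonnegative tridiagonal $h\times h$ matrix. Suppose that its diagonal entries lie in $[1-\frac32m,1]$, its subdiagonal entries are at most $m$, and its superdiagonal entries all equal some $u\ge m\rho$. Then $R$ maps the cone

$$\{z\ge0:\ z_{i+1}\le(h-i)A\,z_i\ \text{ for }1\le i<h\}$$

into itself.

*Proof.* Let $z$ be in the cone, fix $i<h$, and put $C=(h-i)A\ge4$. Then

$$(Rz)_i\ge(1-\tfrac32m)z_i+uz_{i+1},\qquad (Rz)_{i+1}\le mz_i+z_{i+1}+u(C-A)z_{i+1}.$$

The last term bounds $uz_{i+2}$ if $i+1<h$, and it is zero if $i+1=h$. Since $m\le Cm/2$, $uA\ge2m$ and $m\le\frac12$,

$$
\begin{aligned}
C(Rz)_i-(Rz)_{i+1}&\ge\big(C(1-\tfrac32m)-m\big)z_i-(1-uA)z_{i+1}\\
&\ge(1-2m)(Cz_i-z_{i+1})\ge0 .\qquad∎
\end{aligned}
$$

For a half $y$ of height $h$, let $Q_x$ be the restriction of $P_x$ to that half. Define

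$$\mathcal C_y=\{z\ge0:\ z_{i+1}\le(h-i)A\,z_i\ \text{ and }\ w_{i+1}z_i\le iA\,z_{i+1}\ \text{ for }1\le i<h\}.$$

**Lemma 2.** The following hold in each half.

(i) The all-ones vector $\mathbf 1$ and the vector $\xi=(w_i\rho^{i-1})_i$ lie in $\mathcal C_y$.

(ii) $Q_x\mathcal C_y\subseteq\mathcal C_y$ for both inputs $x$.

(iii) Under (1), $Q_{\neg x}z\le\gamma\,Q_xz$ entrywise, for all $z\in\mathcal C_y$ and both inputs $x$.

*Proof.* (i) The claim is clear for $\mathbf 1$. For $i<h$ we have $\xi_{i+1}\le\xi_i$ and $w_{i+1}\xi_i=\xi_{i+1}/\rho$.

(ii) The matrix $Q_x$ satisfies Lemma 1 with $u=ma$, so it preserves the first family of inequalities.

For the second family, let $W=\operatorname{diag}(w_i)$ and let $J$ reverse the order of coordinates. Since $w_i=1$ for $i<h$, this family says exactly that $JW^{-1}z$ lies in the cone of Lemma 1. The matrix $W^{-1}Q_xW$ has the same diagonal as $Q_x$. Its subdiagonal entries all equal $m(1-a)\ge m\rho$, and its superdiagonal entries are $maw_{i+1}\le m$. So Lemma 1 applies to $JW^{-1}Q_xWJ$, which maps $JW^{-1}z$ to $JW^{-1}Q_xz$.

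(iii) Consider $\gamma(Q_xz)_i-(Q_{\neg x}z)_i$. The coefficient of $z_i$ is at least $\gamma(1-\frac32m)-1$. The other terms are multiples of $z_{i+1}$ and $w_iz_{i-1}$, where entries with out-of-range indices are zero. One of these two has coefficient $m(\gamma(1-\rho)-\rho)\ge0$. The other has coefficient

$$m(\gamma\rho-(1-\rho))=-m(1-\rho/p)\le0,$$

because $1+\gamma=1/p$. As $z\in\mathcal C_y$, both $z_{i+1}$ and $w_iz_{i-1}$ are at most $(n-1)Az_i$. The difference is therefore at least $z_i$ times

$$\gamma-1-\tfrac32\gamma m-2m(n-1)\Big(\frac1\rho-\frac1p\Big)=\Big(\gamma-1-\frac{2m(n-1)}\rho\Big)+m\Big(2(n-1)(1+\gamma)-\tfrac32\gamma\Big).$$

The first bracket on the right is nonnegative by (1), and the second because $n\ge2$. ∎

*Proof of Theorem 1.* Fix inputs $\mathbf x=(x_1,\dots,x_\ell)$ and predictions $\mathbf y=(y_0,\dots,y_\ell)$. Let $\beta_j(i)$ be the probability that the counter, started in $(y_j,i)$ and fed $x_{j+1},\dots,x_\ell$, produces $y_{j+1},\dots,y_\ell$. Then $\beta_\ell=\mathbf 1$ and

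$$\beta_{j-1}=\begin{cases}Q_{x_j}\beta_j&\text{if }y_j=y_{j-1},\\[2pt] m\,b\,\beta_j(1)\,\xi&\text{if }y_j\ne y_{j-1}.\end{cases}\tag{6}$$

Here $Q$ and $\xi$ refer to the half $y_{j-1}$, and $b\in\{p,1-p\}$ according as $x_j$ is a hit or a miss. By Lemma 2(i), (ii) and backward induction, $\beta_j\in\mathcal C_{y_j}$ for every $j$.

Now invert a single input $x_j$. This leaves $\beta_j$ unchanged. It increases each entry of $\beta_{j-1}$ by a factor of at most $\gamma$: in the first case of (6) by Lemma 2(iii), and in the second because $(1-p)/p=\gamma$. The probability $\Pr[\mathbf y\mid\mathbf x]$ is a nonnegative linear function of $\beta_{j-1}$ whose coefficients do not depend on $x_j$. So it also increases by a factor of at most $\gamma$. Iterating gives

$$\Pr[\mathbf y\mid\mathbf x']\le\gamma^K\Pr[\mathbf y\mid\mathbf x]\tag{7}$$

whenever $\mathbf x$ and $\mathbf x'$ differ in at most $K$ positions.

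Finally, take a $K$-attack and fix its coins. Each of its decisions is then a function of the earlier predictions. Thus $\mathbf y$ and $v$ determine the input sequence $\mathbf x(\mathbf y,v)$, and the attack produces $\mathbf y$ with probability $\Pr[\mathbf y\mid\mathbf x(\mathbf y,v)]$. The sequences $\mathbf x(\mathbf y,\mathrm T)$ and $\mathbf x(\mathbf y,\mathrm{NT})$ differ only at the victim's steps. Apply (7), sum over the sequences $\mathbf y$ that give a view in $Z$, and average over the coins. ∎

### B.2 The lower bound

Consider a finite Markov chain with matrix $M$. Its *edges* are the pairs $e=(i,j)$ with $i\ne j$ and $M(e)>0$. An *arborescence* is a set of edges that has no cycle, has at most one edge leaving each state, and has maximum cardinality among such sets. Its weight is $M(f)=\prod_{e\in f}M(e)$. Following the edges of $f$ from a state $i$ leads to a state with no outgoing edge, called the *root of $i$*. We use two published results.

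**Tree theorem [13].** Starting from $i$, the long-run average probability of state $j$ equals the total weight of the arborescences in which $j$ is the root of $i$, divided by the total weight of all arborescences.

**Last-exit tree [1].** Let the chain be irreducible, and let $(S_j)_{j\le0}$ be stationary. For each state $i\ne S_0$, take the edge along which the chain left $i$ at its last visit. These edges form a spanning tree directed toward $S_0$. Each arborescence $f$ occurs as this tree with probability proportional to $M(f)$.

Privacy enters through the next lemma. Let $I_y$ be the diagonal $0/1$ matrix that selects the states predicting $y$.

**Lemma 3.** Let a machine be $(\varepsilon,0)$-DP against $K$-attacks. Suppose that $M=tP_{\mathrm T}+sP_{\mathrm{NT}}$ is irreducible, with stationary distribution $\mu$. Fix a direction $y$ and $j\ge0$, and put $B_v=I_{\neg y}P_vI_y(MI_y)^j$. Then, for both directions $v$,

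$$\mu B_v\mathbf 1\le e^{\varepsilon/K}\,\mu B_{\neg v}\mathbf 1 .$$

*Proof.* Fix $H\ge1$. The attacker performs $K$ rounds, in which its own inputs are independent and equal to $\mathrm T$ with probability $t$. In each round, it draws $g$ uniformly from $\{0,\dots,H-1\}$, supplies $g$ inputs, lets the victim execute, and supplies $j$ more inputs. After the last round it pads the attack to a fixed length.

Consider the event that, in every round, the prediction is $\neg y$ just before the victim's step, and is $y$ after that step and after each of the next $j$ steps. Its probability is $\iota(\Pi_HB_v)^K\mathbf 1$, where $\Pi_H=\frac1H\sum_{g<H}M^g$.

By irreducibility, $\Pi_H\to\mathbf 1\mu$ as $H\to\infty$, so this probability tends to $(\mu B_v\mathbf 1)^K$. Apply Def. 3, pass to the limit, and take $K$-th roots. ∎

*Proof of Theorem 3.* The edges of $M$, and hence its arborescences and recurrent classes, are the same for all $t\in(0,1)$. For an arborescence $f$, let $\iota_y(f)$ be the initial probability of the set of states whose root predicts $y$. Put

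$$F_y(t)=\sum_f\iota_y(f)\,M(f).$$

By the tree theorem, $\varphi=F_{\mathrm T}/(F_{\mathrm T}+F_{\mathrm{NT}})$. If some $F_y$ vanishes identically, both sides of (3) are zero. Otherwise both are positive on $(0,1)$.

Let $\theta=\ln(t/s)$, so that $dt/d\theta=ts$. Inequality (3) follows by integration once we show

$$\frac{d}{d\theta}\ln\frac{\varphi}{1-\varphi}\ \le\ N-2+\frac{(1-2p)\,ts}{t_ps_p}\ =\ \frac d{d\theta}\ln\Lambda_p .\tag{8}$$

*Step 1: the derivative.* For an edge $e$ and an arborescence $f$, put

$$\chi(e)=\frac{tP_{\mathrm T}(e)}{M(e)}\in[0,1],\qquad\chi(f)=\sum_{e\in f}\chi(e).$$

Direct differentiation gives $\frac d{d\theta}\ln M(e)=\chi(e)-t$. Let $\mathbb E_y$ denote the average over arborescences with weights $\iota_y(f)M(f)/F_y$. All arborescences have the same number of edges, so the terms $-t$ cancel and

$$\frac{d}{d\theta}\ln\frac{\varphi}{1-\varphi}=\mathbb E_{\mathrm T}[\chi(f)]-\mathbb E_{\mathrm{NT}}[\chi(f)].\tag{9}$$

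*Step 2: reduction to irreducible chains.* If the arborescences have at most $N-2$ edges, then (9) is at most $N-2$, and (8) holds without any use of privacy.

Otherwise there are exactly $N$ states and the arborescences are spanning trees. Some state is then reachable from all states, so there is a single recurrent class. If there are also transient states, deleting them leaves $\varphi$ unchanged and gives a machine with at most $N-1$ states, to which the previous case applies. We may therefore assume that $M$ is irreducible on $N$ states.

*Step 3: the visible edge.* Let $f$ be the last-exit tree of the stationary chain $(S_j)_{j\le0}$. Its root is $S_0$, so $\mathbb E_y$ is expectation conditional on $O(S_0)=y$. Both predictions occur infinitely often in the past, almost surely. Hence, up to a null set, the event $O(S_0)=y$ is the disjoint union of the events

$$Z_j=\{O(S_{-j-1})=\neg y,\ \ O(S_{-j})=\dots=O(S_0)=y\},\qquad j\ge0 .$$

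On $Z_j$, let $e^*=(S_{-j-1},S_{-j})$. All states visited after time $-j-1$ predict $y$, so the state $S_{-j-1}$ is not visited again. Thus $e^*$ is a last-exit edge, that is, $e^*\in f$.

With $B_v$ as in Lemma 3, the identity $M(e)\chi(e)=tP_{\mathrm T}(e)$ gives

$$\mathbb E[\chi(e^*)\mid Z_j]=\frac{t\,\mu B_{\mathrm T}\mathbf 1}{t\,\mu B_{\mathrm T}\mathbf 1+s\,\mu B_{\mathrm{NT}}\mathbf 1}$$

whenever $\Pr[Z_j]>0$. Since $e^{\varepsilon/K}=(1-p)/p$, Lemma 3 shows that this value lies in

$$\Big[\frac{pt}{s_p},\ \frac{(1-p)t}{t_p}\Big].$$

Averaging over $j$, so does $\mathbb E[\chi(e^*)\mid O(S_0)=y]$, for both $y$. Each of the other $N-2$ edges of $f$ contributes a value in $[0,1]$. Therefore

$$\mathbb E_{\mathrm T}[\chi(f)]-\mathbb E_{\mathrm{NT}}[\chi(f)]\le N-2+\frac{(1-p)t}{t_p}-\frac{pt}{s_p}=N-2+\frac{(1-2p)\,ts}{t_ps_p}.$$

This proves (8), and hence (3).

*Step 4: the misprediction rate.* At $t=\frac12$ both rates equal $\frac12$, so by symmetry let $t>\frac12$. Put $\Lambda=\Lambda_p(t)>1$ and

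$$\alpha_1=1-\varphi(t),\qquad\alpha_2=\varphi(s),\qquad\alpha=\tfrac12(\alpha_1+\alpha_2).$$

Then $\bar r(t)=s+(t-s)\alpha$. Since $\Lambda_p(s)=1/\Lambda$, inequality (3) with $t'=s$ reads $(1-\alpha_1)(1-\alpha_2)\le\Lambda^2\alpha_1\alpha_2$. It follows that

$$1-2\alpha\le(\Lambda^2-1)\alpha_1\alpha_2\le(\Lambda^2-1)\alpha^2 .$$

Thus $(1-\alpha)^2\le\Lambda^2\alpha^2$, so $\alpha\ge1/(1+\Lambda)$ and $\bar r(t)\ge r^*_{N,p}(t)$. ∎

### B.3 The weaker guarantees

*Proof of Proposition 3.* The lower bound $\bar r\ge r^*_{N,0}$ holds for all $N$-state machines [11]. It also follows from Step 4 above, because (9) is always at most $N-1$. It remains to approach this bound.

(a) In a layered PSC, the state stays unchanged with probability at least $1-\frac32m$ under either input. We can therefore couple the runs for the two values of $v$ so that they separate only at a victim's step, and with probability at most $\frac32m$ at each such step. The views then have total variation distance at most $\frac32mK$. Choosing $m\le\min\{\frac12,\frac{2\delta}{3K}\}$ gives $(0,\delta)$-DP. Now let $p=\rho=\kappa\to0$ in Thm. 2.

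(b) Take a layered PSC with $p=1/(1+e^\varepsilon)$ that satisfies (1). In the flip probability at level $1$ only, replace $b$ by $1-a$. Let the designated state be $(\mathrm T,n)$.

The probability of moving is still at most $\frac32m$, so Lemma 2(ii) and (iii) remain valid. In (6), the vector $b\xi$ is replaced by $z$, where $z_1=w_1(1-a)$ and $z_i=b\xi_i$ for $i\ge2$. If $h\ge2$, then

$$z_2\le\rho\le z_1,\qquad w_2z_1\le2bw_2=Az_2,$$

because $1-a\le2b$ on both hits and misses. The remaining cone inequalities are those of $\xi$. So $z\in\mathcal C_y$, and again $\beta_j\in\mathcal C_{y_j}$ for every $j$.

Since $n\ge2$, the flip probabilities at the designated state are unchanged. Inverting the first input therefore changes $\beta_0(n)$ by a factor of at most $\gamma=e^\varepsilon$, for every continuation. This gives $(\varepsilon,0)$-DP in the fixed-state model.

Equations (4) are unaffected by the modification. Identity (5) holds with the denominator of $U_h$ replaced by $\sigma_\rho\nu_1+\sigma_p\rho\Phi_2$, where $\Phi_2=0$ if $h=1$. Let $\rho=\kappa\to0$, keeping (1). Then $\nu_{i+1}/\nu_i\to\tau/\sigma$, so $U_h(\tau)\to(\tau/\sigma)^{h-1}/\sigma$. The odds in (5) thus tend to $(t/s)^{N-1}$ for every $t\in(0,1)$, and $\bar r(t)\to r^*_{N,0}(t)$. ∎
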